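# Strongly consistent prediction of autoregressive processes in every separable Banach space

Claude

*Autonomous unpublished manuscript*

**Summary**

One-step prediction of a stationary autoregressive process with values in a real separable Banach space $B$ is considered. A single predictor, obtained from a convex problem posed in the norm of $B$, is proved to be strongly consistent for every Gaussian ARB(1) process. No condition is placed on the space, on the covariance operator or on the bounded autocorrelation operator, and the process need not be ergodic. The result extends to sub-Gaussian innovations and, without order selection, to ARB($p$) and invertible ARMAB($p,q$) processes. Two converses are obtained. Predictors based on a Hilbertian embedding of $B$ can have this property only if the two norms are equivalent. The sub-Gaussian growth of moments cannot be relaxed, whatever the predictor.

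## 1. Introduction

Functional autoregressions are mainly used for forecasting. Given $X_0,\dots,X_n$ from a stationary solution of

$$X_t=\rho(X_{t-1})+\varepsilon_t,\qquad \rho\in\mathcal L(B),\quad t\in\mathbb Z, \tag{1}$$

one wants to approximate the optimal forecast $\rho(X_n)$. A *predictor* is a sequence of Borel functions $\widehat X_{n+1}$ of $X_0,\dots,X_n$. It is *strongly consistent* if $\|\widehat X_{n+1}-\rho(X_n)\|\to0$ almost surely. This paper asks whether strong consistency is possible with no structural knowledge of $\rho$, of the autocovariance operator $C$, or of $B$.

For a Hilbert space, Bosq (1991, 2000) introduced the componentwise estimator of $\rho$. He proved its strong consistency for Hilbert–Schmidt $\rho$, with a truncation level adapted to the gaps between the eigenvalues of $C$. Resolvent estimators were proposed in Mas (2000), and mean-square rates were derived in Guillas (2001). Álvarez-Liébana (2017) reviewed and compared the available methods, and added a diagonal componentwise estimator. That review is our starting point. Hörmann & Kidziński (2015) removed the spectral conditions from the prediction problem, but obtained convergence in probability, under weak dependence. Tikhonov regularization was analysed by Caponera & Panaretos (2022) under source conditions. Recently, Mas & Roche (2026) derived minimax mean-square rates for regularity classes of Hilbert–Schmidt operators with $\|\rho\|<1$.

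In the Banach-valued context, the usual strategy is to embed $B$ into a Hilbert space $H$ and to estimate there. Pumo (1998) and Bosq (2000) used the inclusion $\mathcal C([0,1])\subset L^2([0,1])$. Labbas & Mourid (2002) treated a general $B$ through the lemma of Kuelbs (1970), assuming that $\rho$ extends continuously to $H$, with convergence in the weaker norm. The closest result to ours is due to Ruiz-Medina & Álvarez-Liébana (2019), who obtained strong consistency in the norm of an abstract $B$. They require bounded observations, $\|\rho^{j_0}\|<1$ for some $j_0$, an approximation condition which makes $\rho$ compact, two embedding conditions on the reproducing kernel space, and a truncation level adapted to the eigenvalue gaps. Boundedness excludes Gaussian processes.

Some restriction is unavoidable, since no predictor is strongly consistent for all stationary ergodic processes (see Györfi et al., 1998). Schäfer (2002) gave a positive result for a class of real Gaussian processes. In finite dimension, linear systems can be learned without mixing conditions (see Simchowitz et al., 2018).

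We prove that one predictor is strongly consistent for **every** stationary Gaussian solution of (1), in **every** separable Banach space. To our knowledge this is new even in Hilbert spaces, where the predictor reduces to the Tikhonov one. We also prove that the embedding strategy cannot give such a theorem unless $B$ is isomorphic to a Hilbert space.

The predictor writes $X_n$ approximately as a combination of earlier observations with small coefficients, and shifts that combination one step forward. Weights of this type are used for covariate balancing in finite dimension (see Athey et al., 2018). The main difficulty is to show that such a combination exists, eventually almost surely, under arbitrary temporal dependence. For independent Gaussian vectors, this belongs to the circle of the low $M^*$-estimate (Pajor & Tomczak-Jaegermann, 1986). Dependence is handled here by causal filters, bounded by one, which remove the peaks of a spectral measure.

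The remaining sections are arranged as follows. Section 2 introduces the predictors and states their strong consistency. Section 3 states the inequality on which these results rest. Section 4 contains the two converses. Complete proofs are given in the Supplementary Material (Sections S.1–S.4).

## 2. Strongly consistent predictors based on the norm of $B$

### 2.1. ARB(1) model: general framework

We write $\|\xi\|_r=(\mathrm E|\xi|^r)^{1/r}$ for a real random variable $\xi$, and $|w|$ for the Euclidean norm of a real vector $w$. All Gaussian vectors have mean zero.

**Assumption A1.** The process $X$ is strictly stationary, with mean zero and $\mathrm E\|X_0\|^2<\infty$. For each $t$, the innovation $\varepsilon_t$ is independent of $\{X_s,\ s<t\}$.

**Assumption A2.** One of the following conditions holds.

- **(G)** The process $X$ is Gaussian.
- **(S)** $X_t=\sum_{k\ge0}\Psi_k(\varepsilon_{t-k})$ in quadratic mean, for some bounded operators $\Psi_k$. The vector $X_0$ is pregaussian, that is, it has the covariance of a Gaussian vector in $B$. For some $\kappa<\infty$,

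$$\|f(\varepsilon_0)\|_r\le\kappa\sqrt r\,\|f(\varepsilon_0)\|_2,\qquad f\in B^*,\quad r\ge2. \tag{2}$$

Under (G), the spectrum of $\rho$ may meet the unit circle, and $X$ may have long memory or a deterministic component. Under the classical condition $\|\rho^{j_0}\|<1$, condition (S) holds whenever $\varepsilon_0$ is pregaussian and satisfies (2). An example is $\varepsilon_0=\sum_j\xi_je_j$, with independent, standardized, uniformly bounded scores $\xi_j$, provided that the same series with normal scores converges. In a Hilbert space, every square-integrable vector is pregaussian.

Rates will be expressed through the following modulus. Let $G$ be a Gaussian vector in a separable Banach space, and let $K$ be the closed unit ball of the dual space. Set

$$\sigma(f)=\|f(G)\|_2,\qquad K_\eta=\{f\in K:\ \sigma(f)\le\eta\},\qquad \omega(\eta)=\mathrm E\sup_{f\in K_\eta}f(G).$$

Let $N(\eta)$ be the least size of an $\eta$-net in $K$ for the pseudo-metric $\sigma(f-g)$, and define

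$$\Omega(\eta)=\omega(\eta)+\eta\sqrt{\ln N(\eta)}.$$

One always has $\Omega(\eta)\to0$ as $\eta\to0$ (Lemma 1). In Theorem 1, $G$ has the covariance of $X_0$.

### 2.2. Strongly consistent predictor when the order is one

Fix $\alpha\in(1/2,1)$, and define

$$\widehat w=\operatorname*{arg\,min}_{w\in\mathbb R^n}\Big\{\Big\|X_n-\sum_{t=0}^{n-1}w_tX_t\Big\|^2+n^\alpha|w|^2\Big\},\qquad \widehat X_{n+1}=\sum_{t=0}^{n-1}\widehat w_tX_{t+1}. \tag{3}$$

By strong convexity, the minimizer is unique and depends continuously on the data. Let $R_n=\|X_n-\sum_t\widehat w_tX_t\|$ be the observed residual.

**Theorem 1.** *Let $B$ be any real separable Banach space, let $\rho\in\mathcal L(B)$, and put $\beta=(1-\alpha)/10$. Under **Assumptions A1–A2**, almost surely,*

$$\|\widehat X_{n+1}-\rho(X_n)\|\le\big(\|\rho\|+o(1)\big)R_n,\qquad R_n=\mathcal O\big(\Omega(n^{-\beta})+n^{-\beta}\ln n\big).$$

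*In particular, the predictor (3) is strongly consistent.*

**Remark 1.** The order of the bound depends on the covariance of a single observation, and not on the temporal dependence. The exponent $\beta$ is not claimed to be optimal.

**Remark 2.** In a Hilbert space, $\widehat X_{n+1}=D_n(C_n+n^{\alpha-1}I)^{-1}(X_n)$, where $C_n=n^{-1}\sum_{t<n}\langle X_t,\cdot\rangle X_t$ and $D_n=n^{-1}\sum_{t<n}\langle X_t,\cdot\rangle X_{t+1}$. For curves on a grid with the supremum norm, (3) is a quadratic programme.

### 2.3. Strongly consistent predictor when the order is unknown or infinite

Replace (1) by

$$X_t=\sum_{k\ge1}\rho_k(X_{t-k})+\varepsilon_t,\qquad \sum_{k\ge1}k^\delta\|\rho_k\|<\infty, \tag{4}$$

where $\delta>0$. Put $d=\lfloor n/2\rfloor$. Let $(\widetilde w_t)_{d\le t<n}$ minimize

$$\max_{1\le k\le d}k^{-2\delta}\Big\|X_{n+1-k}-\sum_{t=d}^{n-1}w_tX_{t+1-k}\Big\|^2+n^\alpha|w|^2, \tag{5}$$

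and set $\widetilde X_{n+1}=\sum_{t=d}^{n-1}\widetilde w_tX_{t+1}$.

**Theorem 2.** *Let $\max(1/2,1-2\delta)<\alpha<1$. Under (4) and **Assumptions A1–A2**,*

$$\Big\|\widetilde X_{n+1}-\sum_{k\ge1}\rho_k(X_{n+1-k})\Big\|\longrightarrow0\quad a.s.$$

An ARMAB($p,q$) process whose moving-average polynomial is invertible on the closed unit disc satisfies (4), with geometrically decreasing $\|\rho_k\|$. Under **Assumptions A1–A2**, the single choice $\alpha=3/4$, $\delta=1/4$ therefore serves all these processes, including every ARB($p$) process.

## 3. Extrapolation of Banach-valued stationary sequences

Let $Y$ be a zero-mean stationary sequence in a separable Banach space $E$, and let $G$ be a Gaussian vector in $E$. We call $Y$ *admissible*, relative to $G$, if

$$\|f(Y_0)\|_2\le\sigma(f),\qquad f\in E^*,$$

and one of the following holds:

- **(G)** $Y$ is Gaussian, in which case we put $\kappa=1$;
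- **(S)** $Y_t=\sum_{k\ge0}\Psi_k(\varepsilon_{t-k})$ in quadratic mean, where $\Psi_k\in\mathcal L(B,E)$ and the $\varepsilon_t$ are i.i.d., zero-mean, square-integrable and satisfy (2).

No autoregressive equation is assumed in this section.

**Theorem 3.** *There is a constant $c_0$, depending only on $\kappa$, with the following property. Let $Y$ be admissible, $n\ge3$, and $\eta>0$ with $n\eta\ge\sup_{f\in K}\sigma(f)$. Put*

$$p=\frac{\omega(\eta)^2}{\eta^2}+\ln N(\eta)+\ln n,\qquad \tau=\frac{c_0\,p^2\ln n}{\sqrt n}.$$

*If $\tau\le1$, then, with probability at least $1-4n^{-2}$,*

$$\min_{|w|\le\tau}\Big\|Y_n-\sum_{t=0}^{n-1}w_tY_t\Big\|\le c_0\,\eta\sqrt p.$$

The power $n^{-1/2}$ cannot be improved. For a sequence which is constant in time, the weights must have sum close to one.

## 4. Comparative study: limits of Hilbertian predictors and of the tail condition

### 4.1. Predictors based on a Hilbertian embedding

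Let $\langle\cdot,\cdot\rangle_H$ be a continuous inner product on $B$, with norm $\|\cdot\|_H$. A predictor is called *$H$-based* if it has the form $\sum_{t=0}^nw_tX_t$, where the weights are Borel functions of the matrix $(\langle X_s,X_t\rangle_H)_{0\le s,t\le n}$.

This class contains the componentwise predictors built from empirical eigenvectors, whether diagonal or not. It also contains the resolvent predictors, and the kernel predictors which use the distance of $H$. Their tuning parameters may be deterministic or any functions of that matrix.

**Theorem 4.** *An $H$-based predictor which is strongly consistent for all stationary Gaussian ARB(1) processes exists if and only if $\|\cdot\|_H$ is equivalent to $\|\cdot\|$.*

*If the norms are not equivalent, there is one such process, with $\rho$ of rank one and $\|\rho\|\le1/3$, for which every $H$-based predictor satisfies*

$$\limsup_{n\to\infty}\|\widehat X_{n+1}-\rho(X_n)\|_H=\infty\quad a.s.$$

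Thus the failure occurs even in the weaker norm, and even if the tuning uses the true law. The theorem applies to $\mathcal C([0,1])\subset L^2([0,1])$, and to every Kuelbs embedding of a space which is not isomorphic to a Hilbert space. The predictor (3) is strongly consistent on the same process.

### 4.2. Innovations which are not sub-Gaussian

Let $H$ be an infinite-dimensional separable Hilbert space, and let $\xi$ be a real random variable with $0<\mathrm E\xi^2<\infty$. Denote by $\mathcal P_\xi$ the class of stationary ARH(1) processes with compact $\rho$, $\|\rho\|\le1/2$, and innovations distributed as $\xi G$, for some Gaussian vector $G$ independent of $\xi$.

**Theorem 5.** *A predictor which is strongly consistent on all of $\mathcal P_\xi$ exists if and only if $\xi$ is bounded.*

For unbounded $\xi$, the norms $\|\xi\|_r$ may grow arbitrarily slowly. Hence Theorem 1 fails, for every predictor, if $\sqrt r$ in (2) is replaced by $\varphi(r)\sqrt r$ with $\varphi(r)\to\infty$. Note that (2) is a condition relative to the variance. Boundedness of $\|X_0\|$ does not imply it, so the earlier results for bounded data are not special cases of Theorem 1.

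---

# Supplementary Material

Section S.1 derives Theorems 1–2 from Theorem 3 and from the auxiliary results of Section S.2. Theorem 3 is proved in Section S.3, and Theorems 4–5 in Section S.4. The letter $c$ denotes constants depending at most on $\kappa$, which may change from line to line. The letter $\gamma$, with any indices, denotes independent standard normal variables.

## S.1. Strong consistency of the predictors

**Proof of Theorem 1.** Every subgradient of $\|\cdot\|^2$ at $x$ has the form $2\|x\|f$ with $f\in K$. Optimality in (3) therefore provides a random $f\in K$ such that

$$n^\alpha\widehat w_t=R_nf(X_t),\qquad 0\le t<n. \tag{6}$$

By (1),

$$\widehat X_{n+1}-\rho(X_n)=-\rho\Big(X_n-\sum_t\widehat w_tX_t\Big)+\sum_t\widehat w_t\varepsilon_{t+1}.$$

Put $\Gamma_n=\sup_{f\in K}\|\sum_{t=0}^{n-1}f(X_t)\varepsilon_{t+1}\|$. From (6),

$$\|\widehat X_{n+1}-\rho(X_n)\|\le(\|\rho\|+n^{-\alpha}\Gamma_n)R_n. \tag{7}$$

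Lemma 5 gives $\Gamma_n=\mathcal O(\sqrt n\ln n)$ a.s. Since $\alpha>1/2$, the first assertion follows.

Let $J_n$ be the minimum value in (3), so that $R_n\le\sqrt{J_n}$. Apply Theorem 3 to $Y=X$ with $\eta=n^{-\beta}$. By Lemma 1, $p=\mathcal O(n^{2\beta})$. Hence $\tau=\mathcal O(n^{4\beta-1/2}\ln n)$, and the hypotheses hold for large $n$. By the Borel–Cantelli lemma, almost surely for all large $n$,

$$\sqrt{J_n}\le c_0\eta\sqrt p+n^{\alpha/2}\tau=\mathcal O\big(\Omega(n^{-\beta})+n^{-\beta}\ln n\big), \tag{8}$$

because $(1-\alpha)/2=5\beta$. The right-hand side tends to zero by Lemma 1. ∎

**Proof of Theorem 2.** We use a weighted state space, in the spirit of Merlevède (1997). Let $E=c_0(B)$, with the supremum norm, and put $Y_t=(k^{-\delta}X_{t+1-k})_{k\ge1}$.

By (F2) below, $\|X_0\|$ has sub-Gaussian tails. There is therefore an a.s. finite $M$ with

$$\|X_t\|\le M\sqrt{\ln(2+|t|)},\qquad t\in\mathbb Z. \tag{9}$$

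So $Y_t\in E$ a.s. Moreover, $\mathrm E\|Y_0\|^r\le\sum_kk^{-\delta r}\,\mathrm E\|X_0\|^r<\infty$ for large $r$.

We check that $Y$ is admissible. Under (G), it is Gaussian. Under (S),

$$Y_t=\sum_{j\ge0}\Phi_j(\varepsilon_{t-j}),\qquad \Phi_j=(k^{-\delta}\Psi_{j+1-k})_{k\ge1},$$

where $\Psi_i=0$ for $i<0$. The partial sums are conditional expectations of $Y_t$, so they converge in quadratic mean.

It remains to find the Gaussian vector under (S). The covariance of a block of $m$ terms of $X$ is dominated by $m$ times that of $m$ independent copies of $G$. Such a block is therefore pregaussian. Kolmogorov's extension theorem then gives a stationary Gaussian sequence with the same covariances as $X$. Its weighted history at time zero lies in $E$, by the argument for (9), and has the covariance of $Y_0$.

The operator $\varrho(y)=\sum_kk^\delta\rho_k(y_k)$ is bounded from $E$ to $B$, and $X_{t+1}=\varrho(Y_t)+\varepsilon_{t+1}$. Let $\pi$ be the contraction of $E$ which keeps the first $d$ coordinates. Criterion (5) equals

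$$\Big\|\pi\Big(Y_n-\sum_tw_tY_t\Big)\Big\|^2+n^\alpha|w|^2.$$

Let $J_n$ be its minimum. Theorem 3, applied to $Y_d,\dots,Y_n$, gives $J_n\to0$ a.s., as in (8). Identity (6) holds with $f(\pi Y_t)$ in place of $f(X_t)$, and $\|f\circ\pi\|\le1$. Arguing as in (7), with $\Gamma_n$ now formed from $Y_d,\dots,Y_{n-1}$, we obtain

$$\|\widetilde X_{n+1}-\varrho(Y_n)\|\le(\|\varrho\|+n^{-\alpha}\Gamma_n)\sqrt{J_n}+\|\varrho\|\,(1+\sqrt n\,|\widetilde w|)\max_{d\le t\le n}\|Y_t-\pi Y_t\|.$$

The first term tends to zero by Lemma 5. For $k>d$ and $d\le t\le n$ we have $|t+1-k|\le2k$. By (9), the maximum is thus $\mathcal O(n^{-\delta}\sqrt{\ln n})$. Finally, $\sqrt n\,|\widetilde w|\le n^{(1-\alpha)/2}\sqrt{J_n}$ and $(1-\alpha)/2<\delta$, so the second term also tends to zero. ∎

## S.2. Moment inequalities for admissible sequences

Throughout this section, $Y$ is admissible relative to $G$. For a bounded symmetric set $T\subset E^*$, a random vector $U$ and $r\ge2$, write

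$$\|x\|_T=\sup_{f\in T}f(x),\qquad \|U\|_{T,r}=(\mathrm E\|U\|_T^r)^{1/r},\qquad m_r(T)=\mathrm E\|G\|_T+\sqrt r\,\sup_{f\in T}\sigma(f).$$

The following known results will be used.

**(F1)** If the $\xi_i$ are independent and zero-mean, and $\|\xi_i\|_r\le b_i\sqrt r$ for all $r\ge2$, then $\|\sum_i\xi_i\|_r\le c\,(r\sum_ib_i^2)^{1/2}$ (Vershynin, 2018, Proposition 2.6.1). In particular, every finite linear combination $\xi$ of variables $f(Y_t)$ satisfies $\|\xi\|_r\le c\sqrt r\,\|\xi\|_2$.

**(F2)** *Talagrand's comparison theorem.* Let $U$ be a zero-mean random vector in $E$ with $\|f(U)\|_r\le b\sqrt r\,\sigma(f)$ for all $f\in E^*$ and $r\ge2$. Then $\|U\|_{T,r}\le c\,b\,m_r(T)$ (Vershynin, 2018, Theorems 8.5.5 and 8.6.1).

**(F3)** *Chevet's inequality.* Let $G_t$ be independent copies of $G$, and let $A\subset\mathbb R^n$ be bounded and symmetric. Then

$$\mathrm E\sup_{a\in A}\Big\|\sum_ta_tG_t\Big\|\le c\,\mathrm E\|G\|\,\Big(\sup_{a\in A}|a|+\mathrm E\sup_{a\in A}\sum_ta_t\gamma_t\Big).$$

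**(F4)** *Sudakov's inequality.* $\eta\sqrt{\ln N(\eta)}\le c\,\mathrm E\|G\|$.

For (F3)–(F4) we refer to Ledoux & Talagrand (1991). The same book contains the series expansion of Gaussian vectors, the symmetrization and contraction principles, and the fact that a covariance dominated by a Gaussian covariance is Gaussian.

The first lemma is classical.

**Lemma 1.** *$\Omega(\eta)\to0$ as $\eta\to0$.*

**Proof.** Write $G=\sum_j\gamma_je_j$, so that $\sigma(f)^2=\sum_jf(e_j)^2$. The remainder $G^{(k)}=\sum_{j>k}\gamma_je_j$ satisfies $\mathrm E\|G^{(k)}\|\to0$. By the Cauchy–Schwarz inequality, $\omega(\eta)\le\eta\sqrt k+\mathrm E\|G^{(k)}\|$.

The ball $K$ is covered by $\mathcal O(\eta^{-k})$ sets of diameter at most $\eta/2$ for the pseudo-metric of $G-G^{(k)}$. By (F4), it is covered by $\exp(c\eta^{-2}(\mathrm E\|G^{(k)}\|)^2)$ such sets for the pseudo-metric of $G^{(k)}$. Intersecting the two covers gives

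$$\limsup_{\eta\to0}\Omega(\eta)\le c\,\mathrm E\|G^{(k)}\|$$

for every $k$. ∎

The next lemma is where stationarity replaces mixing. Its last step is the argument of Salem & Zygmund (1954).

**Lemma 2.** *Let $I$ be an interval of $\ell$ integers, and let $r\ge\max(2,\ln\ell)$. Let $(z_t)_{t\in I}$ be real random variables, independent of $Y$, with $\|\sum_ta_tz_t\|_r\le b\sqrt r\,|a|$ for all $a\in\mathbb R^I$. Then*

$$\Big\|\sum_{t\in I}z_tY_t\Big\|_{T,r}\le c\,b\sqrt{\ell r}\;m_r(T).$$

**Proof.** For deterministic $a$, put $\widehat a(\theta)=\sum_ta_te^{it\theta}$. Let $\mu_f$ be the spectral measure of $(f(Y_t))$. The variance of $f(\sum_ta_tY_t)$ equals $\int|\widehat a|^2d\mu_f\le\|\widehat a\|_\infty^2\sigma(f)^2$. By (F1)–(F2),

$$\Big\|\sum_ta_tY_t\Big\|_{T,r}\le c\,\|\widehat a\|_\infty\,m_r(T).$$

After conditioning on $z$, it remains to bound the $L^r$ norm of $\|\widehat z\|_\infty$. By Bernstein's inequality for the derivative of a polynomial, $\|\widehat z\|_\infty$ is at most twice the maximum of $|\widehat z|$ over $7\ell$ equally spaced points. At each point, $\|\widehat z(\theta)\|_r\le2b\sqrt{\ell r}$. Since $(7\ell)^{1/r}\le c$, the result follows. ∎

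We recall two standard decoupling inequalities.

**Lemma 3.** *Let $W$ be a zero-mean square-integrable vector in a separable Banach space, and let $W'$ be an independent copy. Let $Q$ be a continuous bilinear map with values in a Banach space. Denote by $\|\cdot\|_{(r)}$ the $L^r$ norm associated with a continuous seminorm on the latter space.*

*(a) If $W$ is Gaussian, then $\|Q(W,W)-\mathrm EQ(W,W)\|_{(r)}\le2\|Q(W',W)\|_{(r)}$.*

*(b) Let $W=\sum_iW_i$ in quadratic mean, with independent zero-mean terms. For every finite set $F$ of indices,*

$$\Big\|\sum_{i,j\in F,\ i\ne j}Q(W_i,W_j)\Big\|_{(r)}\le4\|Q(W',W)\|_{(r)}.$$

**Proof.** (a) By Jensen's inequality, the left-hand side is at most $\|Q(W,W)-Q(W',W')\|_{(r)}$. This difference equals $Q(U,U')+Q(U',U)$, where $U=(W+W')/\sqrt2$ and $U'=(W-W')/\sqrt2$ are independent copies of $W$.

(b) The sum is four times the average, over all $J\subset F$, of $\sum_{i\in J,\,j\in F\setminus J}Q(W_i,W_j)$. For fixed $J$, replacing $W_i$ by $W_i'$ for $i\in J$ does not change the law. The resulting sum is a conditional expectation of $Q(W',W)$. ∎

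**Lemma 4.** *Let $I$ and $r$ be as in Lemma 2. Let $g\in E^*$ and $Z_t=g(Y_t)$, and suppose that $\|\sum_{t\in I}a_tZ_t\|_2\le b|a|$ for all $a$. Then $S=\sum_{t\in I}Z_tY_t$ satisfies*

$$\|S-\mathrm ES\|_{T,r}\le c\,b\sqrt{\ell r}\;m_r(T).$$

**Proof.** Let $Y'$ be an independent copy of $Y$. By (F1) and Lemma 2, the decoupled sum $\sum_tg(Y_t')Y_t$ satisfies the stated bound. Lemma 3(a) settles case (G).

In case (S), put $Y_{t,i}=\Psi_{t-i}(\varepsilon_i)$, which is zero for $i>t$, and $S_{ij}=\sum_{t\in I}g(Y_{t,i})Y_{t,j}$. By Fatou's lemma, it suffices to bound the centred sum of the $S_{ij}$ over $i,j\in F$, uniformly in the finite set $F$. Lemma 3(b) handles the terms with $i\ne j$.

For the diagonal terms, define

$$h_i(f)=\Big(\sum_{t\in I}f(Y_{t,i})^2\Big)^{1/2}.$$

Minkowski's inequality and (2) give $\|h_i(f)\|_u\le\kappa\sqrt u\,\|h_i(f)\|_2$ for $u\ge2$. Moreover,

$$\|h_i(f)\|_2\le\|f(Y_0)\|_2,\qquad \sum_i\|h_i(f)\|_2^2\le\ell\,\|f(Y_0)\|_2^2. \tag{10}$$

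Write $S_{ii}=h_i(g)U_i$, with $U_i=0$ if $h_i(g)=0$. By the Cauchy–Schwarz inequality, $|f(U_i)|\le h_i(f)$. Let $s_i$ be independent random signs. Symmetrization, the contraction principle (conditionally on $\varepsilon$) and the Cauchy–Schwarz inequality yield

$$\Big\|\sum_i(S_{ii}-\mathrm ES_{ii})\Big\|_{T,r}\le2\,\big\|\max_ih_i(g)\big\|_{2r}\,\Big\|\sum_is_iU_i\Big\|_{T,2r}.$$

By (F1), (10) and (F2), the last factor is at most $c\sqrt\ell\,m_r(T)$. Since $\|Z_0\|_2\le b$, (10) also gives

$$\mathrm E\max_ih_i(g)^{2r}\le\sum_i\big(\kappa\sqrt{2r}\,\|h_i(g)\|_2\big)^{2r}\le\ell\,(\kappa\sqrt{2r}\,b)^{2r}.$$

Hence $\|\max_ih_i(g)\|_{2r}\le c\,b\sqrt r$, which completes the proof. ∎

**Lemma 5.** *Under **Assumptions A1–A2**, let $Y$ be either $X$ or the state sequence in the proof of Theorem 2. Let $I_n$ be intervals of at most $n$ integers. Then*

$$\Gamma_n=\sup_{f\in K}\Big\|\sum_{t\in I_n}f(Y_t)\varepsilon_{t+1}\Big\|=\mathcal O(\sqrt n\ln n)\quad a.s.$$

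**Proof.** Take $r=2\ln n$. In this proof, the constants $C'$ may depend on the law of the process.

The variable $\Gamma_n$ is the norm in $\mathcal L(E^*,B)$ of the bilinear expression $\sum_tY_t\otimes\varepsilon_{t+1}$. This expression has mean zero. Under (S) it has no diagonal terms, because $Y_t$ does not involve $\varepsilon_{t+1}$. Lemma 3 and Fatou's lemma give $\|\Gamma_n\|_r\le4\|\Gamma_n'\|_r$, where $\Gamma_n'$ is formed with an independent copy $\varepsilon'$ of $\varepsilon$.

Condition on $Y$, and put $A=\{(f(Y_t))_{t\in I_n}:\ f\in K\}$ and $\Lambda=(\sum_t\|Y_t\|^2)^{1/2}$. Then $\sup_{a\in A}|a|\le\Lambda$.

By **Assumption A1**, the covariance of $\varepsilon_0$ is dominated by that of $X_0$, which is the covariance of a Gaussian vector in $B$. Apply (F2) in $B^{I_n}$, comparing $(\varepsilon'_{t+1})$ with independent copies of that vector. The relevant functionals are $x\mapsto\sum_ta_th(x_t)$, with $a\in A$ and $\|h\|_{B^*}\le1$. Then (F3) gives

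$$\big(\mathrm E[\Gamma_n'^{\,r}\mid Y]\big)^{1/r}\le C'\Big(\sqrt r\,\Lambda+\mathrm E_\gamma\Big\|\sum_t\gamma_tY_t\Big\|\Big).$$

By Minkowski's inequality and (F2), $\|\Lambda\|_r\le C'\sqrt{nr}$. By Lemma 2, the last term has $L^r$ norm at most $C'r\sqrt n$. Thus $\|\Gamma_n\|_r\le C'r\sqrt n$. Markov's inequality gives $\mathrm P(\Gamma_n>eC'r\sqrt n)\le n^{-2}$, and the Borel–Cantelli lemma applies. ∎

## S.3. Proof of the extrapolation inequality

The next lemma shows that a causal filter close to the identity makes any scalar stationary sequence either small or weakly correlated.

**Lemma 6.** *Let $(\xi_t)$ be a real zero-mean stationary sequence with $\|\xi_0\|_2\le n\eta$. Let $q\ge1$, $s=\lceil4q\ln n\rceil$, and let $L\ge1$ be an integer. There is a real polynomial $A(z)=\sum_{k=0}^{sL}a_kz^k$ with*

$$\sup_{|z|=1}|A(z)|\le1,\qquad a_0\ge e^{-s/(2L)},$$

*and with the following property. If $Z_t=\sum_ka_k\xi_{t-k}$ and $v=\|Z_0\|_2$, then either $v\le\eta$, or*

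$$\Big\|\sum_{t=1}^{sL}u_tZ_t\Big\|_2\le v\sqrt{sL/q}\;|u|,\qquad u\in\mathbb R^{sL}. \tag{11}$$

**Proof.** Start with $A=1$. Let $\mu$ be the spectral measure of the current filtered sequence, of total mass $v^2$.

Suppose that the covariance matrix of $L$ consecutive terms has an eigenvalue greater than $v^2L/q$. Let $u$ be a corresponding real unit eigenvector, and put $P(z)=L^{-1/2}\sum_{k=0}^{L-1}u_kz^k$. On the unit circle,

$$|P|\le1,\qquad \int|P|^2\frac{d\theta}{2\pi}=\frac1L,\qquad \int|P|^2d\mu>\frac{v^2}q.$$

By the Fejér–Riesz theorem, $1-|P|^2/2=|Q|^2$ on the circle. Here $Q$ is a real polynomial of degree less than $L$, without zeros in the closed unit disc, and with $Q(0)>0$. Since $\ln|Q|$ is harmonic, and $\ln(1-x)\ge-2x$ on $[0,1/2]$,

$$\ln Q(0)^2=\int\ln\big(1-|P|^2/2\big)\frac{d\theta}{2\pi}\ge-\frac1L.$$

Replace $A$ by $AQ$. This multiplies the variance by at most $1-1/(2q)$.

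Repeat this step as long as possible, but at most $s$ times. The resulting $A$ has the stated degree, supremum and constant term. If $s$ steps are performed, then $v^2\le e^{-s/(2q)}n^2\eta^2\le\eta^2$.

Otherwise, the covariance matrix of $L$ consecutive terms has norm at most $v^2L/q$. Split $u\in\mathbb R^{sL}$ into $s$ blocks $u^{(j)}$ of length $L$. The left-hand side of (11) is at most

$$v\sqrt{L/q}\,\sum_j|u^{(j)}|\le v\sqrt{sL/q}\,|u|.\qquad∎$$

**Proof of Theorem 3.**

*Step 1: filters.* Put $q=c_1p^2$, where $c_1\ge1$ is fixed in Step 2. Define

$$s=\lceil4q\ln n\rceil,\qquad L=\lfloor n/(2s)\rfloor,\qquad \ell=sL,\qquad I=\{n-\ell,\dots,n-1\}.$$

We take $c_0\ge10c_1$, so that $\tau\le1$ implies $2s\le\sqrt n$. Then $n/4\le\ell\le n/2$ and $s/L\le4s^2/n\le1$.

Let $\mathcal N\subset K$ be an $\eta$-net of size $N(\eta)$. For each $g\in\mathcal N$, apply Lemma 6 to $\xi_t=g(Y_t)$. The coefficients obtained are deterministic. By Parseval's identity, they satisfy

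$$a_0\ge\frac12,\qquad \sum_{k\ge1}a_k^2\le1-a_0^2\le\frac{4s^2}n. \tag{12}$$

Set

$$\widetilde Y_t=\sum_{k=0}^{\ell}a_kY_{t-k},\qquad Z_t=g(\widetilde Y_t),\qquad v=\|Z_0\|_2,\qquad S=\sum_{t\in I}Z_t\widetilde Y_t.$$

All these objects depend on $g$. Since $|A|\le1$ on the circle, $\|f(\widetilde Y_0)\|_2\le\sigma(f)$ for *every* $f\in E^*$. Hence $\widetilde Y$ is admissible, with the same $G$ and $\kappa$.

*Step 2: an event of high probability.* Take $r=2p$ and $T=K_\eta$, so that $m_r(T)\le3\eta\sqrt p$. A random variable exceeds $e$ times its $L^r$ norm with probability at most $e^{-2p}$. By (F1)–(F2), each of the inequalities

$$|Z_n|\le c\,v\sqrt p,\qquad \|\widetilde Y_n\|_T\le c\,\eta\sqrt p \tag{13}$$

therefore fails with probability at most $e^{-2p}$.

If $v>\eta$, then (11) holds, and Lemma 4 applies with $b=v\sqrt{\ell/q}$. We apply it to $\widetilde Y$, and also to the real sequence $Z$, which is admissible relative to a normal variable of variance $v^2$. This gives

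$$\|S-\mathrm ES\|_{T,r}\le\frac{c\,\ell v\eta p}{\sqrt q},\qquad \Big\|\sum_{t\in I}Z_t^2-\ell v^2\Big\|_r\le\frac{c\,\ell v^2p}{\sqrt q}.$$

Choose $c_1$ large enough, depending only on $\kappa$. Then each of the inequalities

$$\|S-\mathrm ES\|_T\le\ell v\eta,\qquad \Big|\sum_{t\in I}Z_t^2-\ell v^2\Big|\le\frac{\ell v^2}2 \tag{14}$$

fails with probability at most $e^{-2p}$.

Outside an event of probability at most $4N(\eta)e^{-2p}\le4n^{-2}$, (13) holds for every $g\in\mathcal N$, and (14) holds for every $g\in\mathcal N$ with $v>\eta$. The rest of the argument is deterministic.

*Step 3: the observed past controls $v$.* Let $f\in K$, and put

$$V(f)=\Big(\sum_{t=0}^{n-1}f(Y_t)^2\Big)^{1/2}.$$

Choose $g\in\mathcal N$ with $\sigma(f-g)\le\eta$. Then $(f-g)/2\in T$, so $|(f-g)(x)|\le2\|x\|_T$ for all $x\in E$. We claim that

$$v\le8\eta+\frac{5V(f)}{\sqrt n}. \tag{15}$$

We may assume $v>\eta$. The Cauchy–Schwarz inequality gives $\|\mathrm ES\|_T\le\ell v\eta$. By (14), $\|S\|_T\le2\ell v\eta$, and hence

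$$f(S)=\sum_{t\in I}Z_t^2+(f-g)(S)\ge\frac{\ell v^2}2-4\ell v\eta.$$

For $t\in I$, the vector $\widetilde Y_t$ involves only $Y_0,\dots,Y_{n-1}$. Convolution with $(a_k)$ is a contraction on square-summable sequences, so $\sum_{t\in I}f(\widetilde Y_t)^2\le V(f)^2$. Using (14) again,

$$f(S)=\sum_{t\in I}Z_tf(\widetilde Y_t)\le v\sqrt{3\ell/2}\;V(f).$$

Comparing the two bounds, and using $\ell\ge n/4$, proves (15).

*Step 4: duality.* By the definition of $\widetilde Y_n$,

$$a_0f(Y_n)=Z_n+(f-g)(\widetilde Y_n)-\sum_{k\ge1}a_kf(Y_{n-k}).$$

From (12), (13) and (15),

$$f(Y_n)\le c\,\eta\sqrt p+\frac{c(\sqrt p+s)}{\sqrt n}V(f)\le c_0\,\eta\sqrt p+\tau V(f),$$

provided that $c_0$ is large enough. This holds for all $f\in K$.

Now $\tau V(f)$ is the supremum of $f$ over the compact convex set $\{\sum_{t=0}^{n-1}w_tY_t:\ |w|\le\tau\}$. By the Hahn–Banach theorem, the distance from $Y_n$ to this set equals $\sup_{f\in K}\{f(Y_n)-\tau V(f)\}$. It is therefore at most $c_0\eta\sqrt p$. ∎

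## S.4. Proofs of the converse results

**Proof of Theorem 4.** If the norms are equivalent, compute (3) with $\|\cdot\|_H$. This predictor is $H$-based, and Theorem 1 applies to it.

Suppose that the norms are not equivalent. The $H$-orthogonal complement in $B$ of any finite-dimensional subspace then contains vectors with $\|x\|=1$ and arbitrarily small $\|x\|_H$. Otherwise, orthogonal decomposition would bound $\|\cdot\|$ by a multiple of $\|\cdot\|_H$ on all of $B$.

*Construction.* For $m\ge1$, choose $n_m$ with $\mathrm P(|\gamma|\le2m8^m)^{n_m}\le2^{-m}$. Let $W$ be a standard Wishart matrix of order $n_m+1$, with $n_m+1$ degrees of freedom. Let $\zeta$ be an independent standard normal vector of the same dimension.

The matrix $W$ has a density on the space of symmetric matrices, and translation is continuous in $L^1$. Hence there is $\theta_m>0$ such that, in total variation,

$$d_{TV}\big((W+\theta\zeta\zeta^{\top},\zeta),\,(W,\zeta)\big)\le2^{-m},\qquad 0\le\theta\le\theta_m. \tag{16}$$

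Choose a subspace $M_0\subset B$ of dimension two. For $m=1,2,\dots$, choose successively:

- a subspace $M_m$ of dimension $n_m+2$;
- a number $a_m>0$ with $a_m\|x\|\le2^{-m}(n_m+1)^{-1}\|x\|_H$ on $M_m$;
- a vector $b_m$ with $\|b_m\|=1$ and $\|b_m\|_H^2\le\theta_ma_m^2$.

Each new subspace or vector is taken $H$-orthogonal to all the previous ones.

Take $f_m\in K$ with $f_m(b_m)=1$. Choose signs $s_m$ inductively so that $|\sum_{k\le m}s_k4^{-k}f_k(b_m)|\ge4^{-m}$. Then $f=\sum_ks_k4^{-k}f_k$ satisfies $\|f\|\le1/3$ and $|f(b_m)|\ge4^{-m}/2$.

Select $u\in M_0\cap\ker f$ with $\|u\|=1$, and $H$-orthonormal vectors $e_{m,0},\dots,e_{m,n_m}$ in $M_m\cap\ker f$. With independent standard normal variables $\zeta_{t,m}$ and $\gamma_{t,m,i}$, define

$$\varepsilon_t=\sum_{m\ge1}\Big(2^{-m}\zeta_{t,m}b_m+a_m\sum_{i=0}^{n_m}\gamma_{t,m,i}e_{m,i}\Big),\qquad \rho(x)=f(x)u.$$

The series converges absolutely a.s., and $\rho^2=0$. Put $T_t=f(\varepsilon_t)=\sum_m2^{-m}f(b_m)\zeta_{t,m}$. The stationary solution of (1) is $X_t=\varepsilon_t+T_{t-1}u$, and $\rho(X_t)=T_tu$.

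*Failure of $H$-based predictors.* For any such predictor, the $H$-coordinate along $u$ of the error at time $t$ is

$$\Delta_t=\sum_{j=0}^tw_jT_{j-1}-T_t.$$

Fix $m$. The Gram matrix of $X_0,\dots,X_{n_m}$ equals

$$a_m^2(W+\theta\zeta\zeta^\top)+W_*+\|u\|_H^2\,(T_{j-1}T_{k-1})_{j,k}.$$

Here $\zeta=(\zeta_{t,m})_{0\le t\le n_m}$, $W$ is the Wishart matrix formed from the $\gamma_{t,m,i}$, and $\theta\le\theta_m$. Let $O$ denote the collection consisting of $\zeta_{-1,m}$ and of all the normal variables with index $m'\ne m$. The matrix $W_*$ is a function of $O$, and $O$ is independent of $(W,\zeta)$.

The event $\{|\Delta_t|\le m\text{ for }1\le t\le n_m\}$ is determined by $(W+\theta\zeta\zeta^\top,\zeta,O)$. By (16), replacing the first entry by $W$ changes its probability by at most $2^{-m}$.

After this replacement, $\Delta_t+2^{-m}f(b_m)\zeta_{t,m}$ is a function of $W$, $O$ and $\zeta_{0,m},\dots,\zeta_{t-1,m}$. Given these variables, the probability that $|\Delta_t|\le m$ is at most $\mathrm P(|\gamma|\le2m8^m)$. Successive conditioning yields

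$$\mathrm P\Big(\sup_{t\ge1}|\Delta_t|\le m\Big)\le2^{1-m}.$$

Letting $m\to\infty$, we find that $\Delta_t$ is a.s. unbounded. ∎

**Proof of Theorem 5.** If $\xi$ is bounded, (2) holds with $\kappa=\|\xi\|_\infty/\|\xi\|_2$, and Theorem 1 applies.

Suppose that $\xi$ is unbounded. We examine the predictor at the first occurrence of a rare event, a device also used in Györfi et al. (1998). Let $\xi_t$ be independent copies of $\xi$, and let $t_m$ be the first $t\ge1$ with $|\xi_t|\ge8^m$. Choose $n_m\ge2^m$ with $\mathrm P(t_m>n_m)\le2^{-m}$, and put $d_m=2(n_m+1)$.

Decompose $H=\bigoplus_{m\ge1}(H_m\oplus H_m')$, with $\dim H_m=\dim H_m'=d_m$. Let $g_{t,m}$ be independent standard Gaussian vectors in $H_m$, independent of $(\xi_t)$, and set

$$\varepsilon_t=\xi_t\sum_{m\ge1}2^{-m}d_m^{-1/2}g_{t,m}.$$

Independently of all these variables, draw independent Haar-distributed isometries $U_m:H_m\to H_m'$. Let $\rho=2^{-m}U_m$ on $H_m$, and $\rho=0$ on $H_m'$. Every realization of $\rho$ is compact, with $\|\rho\|\le1/2$ and $\rho^2=0$. Thus $X_t=\varepsilon_t+\rho(\varepsilon_{t-1})$ and $\rho(X_t)=\rho(\varepsilon_t)$.

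Let $y_m$ be the projection of $\varepsilon_{t_m}$ onto the orthogonal complement, in $H_m$, of $g_{-1,m},\dots,g_{t_m-1,m}$. If $t_m\le n_m$, this complement has dimension at least $d_m/2$. Chebyshev's inequality for a chi-squared variable gives

$$\mathrm P(\|y_m\|\ge4^m/2)\ge1-2^{-m}-16/d_m.$$

Condition on all the $\xi_t$ and $g_{t,k}$, and compose $U_m$ with the reflection of $H_m$ along $y_m$. This preserves the conditional law of $\rho$, and leaves $X_0,\dots,X_{t_m}$ unchanged. It moves $\rho(X_{t_m})$ by a vector of norm $2^{1-m}\|y_m\|$. The predictor takes the same value in both cases, so in at least one of them its error is at least $2^{-m}\|y_m\|$. Therefore

$$\liminf_{m\to\infty}\mathrm P\big(\|\widehat X_{t_m+1}-\rho(X_{t_m})\|\ge2^{m-1}\big)\ge\frac12.$$

By Fatou's lemma, these events occur infinitely often with probability at least $1/2$. By Fubini's theorem, there is a fixed $\rho$ for which the prediction error is unbounded with probability at least $1/2$. ∎
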